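# Exact optimal linear estimation under an unknown, irregular nonlinear transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary single-index model, a label depends on a Gaussian vector in $\mathbb R^p$ through one linear form and an unknown link $f$. Yi, Wang, Caramanis and Liu estimated the direction with error of order $\sqrt{p/n}$. They proved this order optimal for Lipschitz links bounded away from $\pm1$, and left open the transition to faster rates. We determine the minimax error, including its leading constant, for a broad class of links that may be noisy, discontinuous and nonmonotone. When $n/p\to\infty$ at most polynomially fast, the squared error is asymptotic to the solution of $nvJ(v)=p$, where $J(v)$ is the Fisher information of the link smoothed at variance $v$. Every exponent between $\sqrt{p/n}$ and $p/n$ occurs. A single polynomial-time estimator attains this error without knowing $f$. For sparse directions we also find the exact minimax error. There the same estimator attains it up to an explicit factor, which is $1$ for smooth links and $2$ for links with jumps.

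## 1 Introduction

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(X,Y)\in\mathbb R^p\times\{-1,1\}$ with
$$X\sim N(0,\mathbf I_p),\qquad \mathbb P(Y=1\mid X)=\tfrac12+\tfrac12f(\langle X,\beta^*\rangle).\tag{1.1}$$
Here $\beta^*$ is a unit vector, and the link $f:\mathbb R\to[-1,1]$ is measurable and not almost everywhere constant. An unknown link hides the sign of $\beta^*$, so our loss is $\operatorname{err}(b)=\sin\angle(b,\beta^*)$.

Let $\mu_k=\mathbb E[f(Z)Z^k]$ for $Z\sim N(0,1)$. Assuming $\phi(f)=\mu_1^2-\mu_0\mu_2+\mu_0^2\ne0$, Yi et al. (2015) obtain error $O(\sqrt{p/n})$. For $s$-sparse $\beta^*$ and $n\gtrsim s^2\log p$, they obtain $O(\sqrt{s\log p/n})$. They note that this rate is suboptimal for $f=\operatorname{sign}$ and ask how the transition occurs.

**Main contributions.** We replace these rates by a link-specific formula.

- In low dimensions, a polynomial-time estimator that does not use $f$ is within a factor $1+o(1)$ of the best estimator that knows $f$ (Theorems 3.3 and 3.5).
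- In high dimensions, a second formula gives the exact minimax error (Theorems 3.4 and 3.5). The efficient estimator is within an explicit factor of it.
- The square-root order is improvable exactly when the Fisher information of $f$ is infinite. Whether $f$ approaches $\pm1$ does not decide this.

The results are asymptotic, with $f$ fixed and the dimension growing. The upper bounds start from a consistent pilot estimate, which is available under a weaker condition than $\phi(f)\neq0$. We do not remove the $s^2\log p$ cost of a sparse pilot when $\mu_1=0$.

**Related works.** Square-root rates for general links appear in Plan, Vershynin and Yudovina (2017), Neykov, Wang and Liu (2020), and Damian et al. (2024). The last paper also finds the sample size needed for efficient weak recovery. Rates near $s/n$ are known, up to constants and logarithms, for one-bit compressed sensing (Jacques et al., 2013; Matsumoto and Mazumdar, 2024) and one-bit phase retrieval (Chen and Yuan, 2024). Those algorithms are designed for one known link. In fixed dimension, efficiency for smooth links (Klein and Spady, 1993) and the exponents for jumps and cusps (Ibragimov and Has'minskii, 1981) are classical.

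The closest exact results are those of Barbier et al. (2019), who prove the replica formula for a known link and fixed $n/p$. Our equation $nvJ(v)=p$ is the small-error form of their fixed-point equation. For the sign link it goes back to Opper and Haussler (1991). Luneau, Macris and Barbier (2020) and Takeuchi (2024) treat known links with $n$ proportional to $s\log(p/s)$. Sawaya, Uematsu and Imaizumi (2024) estimate a smooth monotone link in high dimensions. Fixed-ratio limits do not give the relative accuracy needed when the error tends to zero.

Several ingredients are borrowed. Smoothed Fisher information was used for location estimation by Gupta et al. (2022, 2023). Our weights are learned by a form of denoising score matching (Vincent, 2011). Our recursion is a block version of the cavity idea behind message passing, analyzed by Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). The lower bound adapts the Hamilton–Jacobi method (Chen and Xia, 2021; Dominguez and Mourrat, 2023). Its additional ingredient is Lemma 4.4, which has relative accuracy for irregular links.

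## 2 Example models

Write $\varphi,\Phi$ for the standard normal density and distribution function. Let labels be flipped with unknown probability $p_{\rm e}<1/2$, and put
$$\varrho=1-2p_{\rm e},\qquad c_\varrho=\int\frac{4\varrho^2\varphi(u)^2}{1-\varrho^2(2\Phi(u)-1)^2}\,du .$$
Each error below is the low dimensional minimax error up to a factor $1+o(1)$. One estimator attains all of them.

### 2.1 Logistic regression

For $f(z)=\varrho\tanh((z+\zeta)/2)$, the error is $\sqrt{p/(\kappa n)}$, where $\kappa=\mathbb E[f'(Z)^2/(1-f(Z)^2)]$.

### 2.2 One-bit compressed sensing

For $f=\varrho\operatorname{sign}$, the error is $p/(\varphi(0)c_\varrho n)$. At $\varrho=1$ this agrees with the Opper–Haussler learning curve. If flips become more likely near the threshold, as in $f(z)=\varrho\operatorname{sign}(z)\min(|z|,1)^\alpha$ with $0<\alpha<1/2$ and $\varrho<1$, the error is an explicit multiple of $(p/n)^{1/(1+2\alpha)}$.

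### 2.3 One-bit phase retrieval

For $f(z)=\varrho\operatorname{sign}(|z|-\theta)$ with unknown $\theta>0$, the error is $p/(2\varphi(\theta)c_\varrho n)$. This includes the median threshold, at which $\phi(f)=0$.

## 3 Main results

We consider two regimes, each with an effective dimension $d$ and a threshold $\lambda$.

- **Low dimension:** $\mathcal B=\mathbb S^{p-1}$, $d=p\to\infty$ and $\lambda=0$.
- **High dimension:** $\mathcal B$ is the set of $s$-sparse unit vectors, $s\to\infty$, $p/s\to\infty$, $d=2s\log(p/s)$ and $\lambda=\sqrt{2\log(p/s)}$.

Throughout, $n/d\to\infty$ and $\log n=O(\log d)$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over $\beta^*\in\mathcal B$. Constants may depend on $f$. The following tuning parameters are chosen for the proofs, not for practice:
$$L=e^{(\log d)^{2/3}},\qquad M=\lceil d/L^5\rceil,\qquad T=\lceil\sqrt{\log d}\,\rceil,\qquad B=T^2 .$$

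### 3.1 Conditions for success

**Definition 3.1.** For $v\in(0,1)$, write $Z=V+\sqrt v\,W$ with independent $V\sim N(0,1-v)$ and $W\sim N(0,1)$. Draw $Y$ from $Z$ through the link, and let $f_v(x)=\mathbb Ef(x+\sqrt vW)$. Define
$$J(v)=\mathbb E\frac{f_v'(V)^2}{1-f_v(V)^2}=\frac1v\,\mathbb E\big(\mathbb E[W\mid V,Y]\big)^2,\qquad I(v)=\frac12\int_0^vJ .$$
Let $\mathcal A_M$ consist of the functions $a(x,y)$ that are constant in $x$ on each cell of some partition of $\mathbb R$ into at most $M$ intervals. Put
$$J_M(v)=\sup_{a\in\mathcal A_M}\mathbb E\big[2a(V,Y)W/\sqrt v-a(V,Y)^2\big]\le J(v).$$

Our first condition says that $vJ(v)$ grows at least like some power.

**(G)** For some $\gamma\in(0,1]$, $\;u^{1-\gamma}J(u)\le(1+o(1))\,v^{1-\gamma}J(v)$ uniformly over $0<u\le v$, as $v\to0$.

Under (G), let $v_n$ and $\bar v_n$ be the smallest solutions of
$$n\,v_nJ(v_n)=d,\qquad n\int_0^{\bar v_n}J=d.\tag{3.1}$$
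The second condition is used only for upper bounds.

**(Q)** $J_M(v)/J(v)\to1$ along every sequence $v\to0$ with $v\ge v_n$.

**Lemma 3.2.** In cases (a)–(c), $vJ(v)\sim\kappa v^\gamma$ as $v\to0$, and both (G) and (Q) hold.

(a) *Finite information.* If $J(0+)<\infty$, then $\gamma=1$ and $\kappa=J(0+)$. This applies when $f$ is locally absolutely continuous and $\mathbb E[f'(Z)^2/(1-f(Z)^2)]$ is finite (with $0/0=0$), and $\kappa$ is then this expectation.

(b) *Jumps.* Suppose $f$ has a finite, nonempty set of jumps $z_j$, of sizes $\delta_j$, and $\arcsin f$ is Lipschitz on each complementary interval. Then $\gamma=1/2$ and
$$\kappa=\sum_j\varphi(z_j)\int\frac{\delta_j^2\varphi(u)^2}{1-(f(z_j-)+\delta_j\Phi(u))^2}\,du .$$

(c) *Cusps.* For the second link of §2.2, $\gamma=\alpha+1/2$ and $\kappa=\varphi(0)\varrho^2\alpha^2\int(\mathbb E|u+W|^{\alpha-1})^2du$.

(d) Every monotone link satisfies (G) with every $\gamma<1/2$. It satisfies (Q) if $n\le d^{2-c}$ for some $c>0$.

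(e) Every link satisfying (G) satisfies (Q) if $v_n\ge d^{-2+c}$ for some $c>0$.

### 3.2 Learned moment estimator

A *pilot* is a unit vector $b^0$, computed from $n_0=o(n)$ separate samples, with $\operatorname{err}(b^0)\to0$ in probability uniformly over $\mathcal B$.

Standard moment methods supply one. The matrix $n_0^{-1}\sum_i y_i[\,x_i,\;x_ix_i^\top-\mathbf I\,]$ has mean $\beta^*[\,\mu_1,\;(\mu_2-\mu_0)\beta^{*\top}]$. For $n_0\ge p$, its operator-norm error is $O_P(\sqrt{p/n_0})$. In the sparse case, thresholding its entries at $C\sqrt{\log p/n_0}$ gives error $O_P(s\sqrt{\log p/n_0})$. Suppose $(\mu_1,\mu_2-\mu_0)\ne0$, which follows from $\phi(f)\ne0$. Then the leading left singular vector is a pilot when $n\gg p$, or when $n\gg s^2\log p$, respectively. If $\mu_1\neq0$, as for monotone links, $n\gg d$ suffices (Plan et al., 2017).

Split the remaining samples into $B$ folds of size $m\sim n/B$. Attach an independent $g_k\sim N(0,1)$ to each sample. Given a unit vector $b$ and a fold with design $\mathbf X\in\mathbb R^{m\times p}$, the **moment step** is as follows.

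1. For each $\tau\in\{2^{-j}:1\le j\le\log^2n\}$, set
$$u_k=\sqrt{1-\tau^2}\langle b,x_k\rangle+\tau g_k,\qquad r_k=\tau\langle b,x_k\rangle-\sqrt{1-\tau^2}\,g_k .$$
Let $\hat r\in\mathbb R^m$ be the least-squares fit of $r_k$ on $(u_k,y_k)$ over $\mathcal A_M$.
2. Take the smallest $\tau$ with $\|\hat r\|\ge\sqrt d/L$, or $\tau=1/2$ if there is none.
3. Return $a=\hat r/\tau$ and $\xi=\|a\|^2b+(\mathbf I-bb^\top)\mathbf X^\top a$.

The artificial noise acts as a known error in $b$. Regressing on it teaches the weights how the labels respond to the unknown error.

> **Algorithm 1 (nested cross-fitting).**
>
> Set $b_S=b^0$ for every $S\subset\{1,\dots,B\}$ with $|S|=B-T$.
>
> For $t=1,\dots,T$ and every $S$ with $|S|=B-T+t$:
>
> 1. For each $i\in S$, run the moment step on fold $i$ with input $b_{S\setminus\{i\}}$, obtaining $(a_i,\xi_i)$.
> 2. Put $\xi_S=\sum_{i\in S}\xi_i$ and $\nu_S^2=\sum_{i\in S}\|a_i\|^2$.
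> 3. Soft-threshold $\xi_S$ at level $\lambda\nu_S$ and normalize it to get $b_S$. Use $b^0$ if the result is zero.
>
> Output $\hat\beta=b_{\{1,\dots,B\}}$.

The vector $b_S$ uses only the pilot and the folds in $S$. Thus each step sees a fold independent of its input, while every iteration uses almost all the data. The number of steps is $N\le B^{T+1}$, which is at most $L$ for large $d$. Each fit takes $O(Mm^2)$ operations by dynamic programming, so the total cost is $d^{o(1)}(dn^2+np)$.

### 3.3 Low dimensional recovery

**Theorem 3.3.** In low dimension, given a pilot, Algorithm 1 satisfies the following.

(a) For every link and every fixed $J_0\in(0,J(0+))$, $\operatorname{err}(\hat\beta)^2\le d/(nJ_0)$ w.h.p.

(b) Under (G) and (Q), for every $\varepsilon>0$, $\operatorname{err}(\hat\beta)^2\le(1+\varepsilon)v_n$ w.h.p.

In particular, the error is $o_P(\sqrt{p/n})$ whenever $J(0+)=\infty$.

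### 3.4 High dimensional recovery

**Theorem 3.4.** Suppose a pilot is given in high dimension.

(a) Both conclusions of Theorem 3.3 hold, with $d=2s\log(p/s)$.

(b) Assume (G), (Q) and $n\le p$. For every $\varepsilon>0$, some estimator has $\operatorname{err}^2\le(1+\varepsilon)\bar v_n$ w.h.p. This estimator uses $f$ and is not computationally efficient.

### 3.5 Minimax lower bound

**Theorem 3.5.** Assume (G). Let $v_n^*=v_n$ in low dimension and $v_n^*=\bar v_n$ in high dimension. For every $\varepsilon>0$,
$$\inf_{\tilde\beta}\ \sup_{\beta^*\in\mathcal B}\ \mathbb P\big(\operatorname{err}(\tilde\beta)^2\ge(1-\varepsilon)v_n^*\big)\to1,$$
where the infimum includes estimators that know $f$.

**Implications for example models.** For the links in Lemma 3.2(a)–(c), under the hypotheses above, the errors are as follows up to factors $1+o(1)$.

| Regime | Minimax error, $f$ known | Bound for Algorithm 1, $f$ unknown |
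|---|---|---|
| Low dimension | $\left(\frac{p}{\kappa n}\right)^{1/(2\gamma)}$ | $\left(\frac{p}{\kappa n}\right)^{1/(2\gamma)}$ |
| High dimension | $\left(\frac{2\gamma s\log(p/s)}{\kappa n}\right)^{1/(2\gamma)}$ | $\left(\frac{2s\log(p/s)}{\kappa n}\right)^{1/(2\gamma)}$ |

We do not know whether the factor $\gamma^{-1/(2\gamma)}$ in high dimension can be removed in polynomial time.

## 4 Proofs

### 4.1 Preliminaries

Write $\beta=\beta^*$, $P_z(y)=(1+yf(z))/2$ and $F_v(y|x)=(1+yf_v(x))/2$. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

Realize $Z$ and $V$ as the values of a Brownian motion at times $1$ and $1-v$. Along this motion, $F$ and its spatial derivative $F'$ are martingales, and $J=\sum_y\mathbb E[F'^2/F]$. Itô's formula for $F\log F$ and $F'^2/F$ gives
$$I(v)=\mathsf I(Y;Z\mid V),\qquad J'(v)=-\sum_y\mathbb E\big[F\,((\log F)'')^2\big].\tag{4.1}$$
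So $J$ is continuous and nonincreasing. It is positive because $f$ is nonconstant. Hence $I$ is concave, and $I(v)\ge vJ(v)/2\gtrsim v$ near zero.

Integrating (G) gives, uniformly in $\delta\in(0,1]$ as $v\to0$,
$$I(\delta v)\le(1+o(1))\delta^\gamma I(v),\qquad I(v)\le(1+o(1))\frac{vJ(v)}{2\gamma}.\tag{4.2}$$
Also $vJ(v)\lesssim v^\gamma$. Therefore the solutions in (3.1) exist for large $n$, tend to zero, are at least $n^{-O(1)}$, and satisfy $(1-o(1))\gamma^{1/\gamma}v_n\le\bar v_n\le v_n$.

For $v<v_2$, couple the two levels by $V_2=\theta V+\sqrt{\theta(v_2-v)}\,G$. Here $\theta=(1-v_2)/(1-v)$ and $G$ is an independent standard normal. Then $\mathbb E[W\mid V_2,W_2]=\sqrt{v/v_2}\,W_2$, so
$$\mathbb E[a(V_2,Y)W]/\sqrt v=\mathbb E[a(V_2,Y)W_2]/\sqrt{v_2}.\tag{4.3}$$
Conditioning on $G$ shows that $J_M(v)\ge J_M(v_2)$. Since step functions are dense in $L^2$, it follows that
$$J_M(v)\to J(0+)\quad\text{whenever }M\to\infty\text{ and }v\to0.\tag{4.4}$$

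Let $Z'=V+\sqrt vW'$, with $W'$ an independent copy of $W$, and put $h^2(z,z')=\sum_y(\sqrt{P_z(y)}-\sqrt{P_{z'}(y)})^2$. Convexity gives the first inequality below. The triangle inequality and $h^2\le\mathrm{KL}$ give the second:
$$\sum_y\Big(\sqrt{P_Z(y)}-\sqrt{F_v(y|V)}\Big)^2\le\mathbb E[h^2(Z,Z')\mid V,W],\qquad \mathbb Eh^2(Z,Z')\le4I(v).\tag{4.5}$$

Finally, for $A\ge0$ and $x\le A$ we have $x^2\le(2+A)(e^{-x}-1+x)$. Thus
$$\mathbb Ee^{-\Delta}\le1\quad\Longrightarrow\quad\mathbb E[\Delta^2;\Delta\le A]\le(2+A)\,\mathbb E\Delta.\tag{4.6}$$

### 4.2 Proof of Lemma 3.2

**(a)** Condition (G) is immediate, and (Q) follows from (4.4). For the formula, Jensen's inequality bounds $J(v)$ by the stated expectation. Martingale convergence and Fatou's lemma give the reverse bound as $v\to0$.

**(b)** At $x=z_j+\sqrt v\,u$, uniformly for $|u|\le R$,
$$f_v(x)\to f(z_j-)+\delta_j\Phi(u)\in(-1,1),\qquad\sqrt v\,f_v'(x)\to\delta_j\varphi(u).$$
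The contribution of these windows to $\sqrt vJ(v)$ therefore tends to $\kappa$ as $v\to0$ and then $R\to\infty$.

Since $\sqrt vF'=\mathbb E[W(P_Z-F)\mid V]$, Cauchy–Schwarz and (4.5) give
$$v\sum_yF'^2/F\le4\,\mathbb E[W^2h^2(Z,Z')\mid V].$$
We have $h^2(Z,Z')\le C|Z-Z'|^2$ unless a jump separates $Z$ and $Z'$. That event requires $\max(|W|,|W'|)\ge\min_j|V-z_j|/\sqrt v$. So the region outside the windows contributes $O(\sqrt v)+o_R(1)$ to $\sqrt vJ(v)$.

On the windows, $\mathbb E[W\mid V,Y]$ converges uniformly to a continuous function of $u$. Hence a fixed number of steps captures any prescribed fraction, less than one, of $J(v)$ for all small $v$. This proves (Q).

**(c)** As $v\downarrow0$, $v^{(1-\alpha)/2}f_v'(\sqrt vu)$ increases to $\varrho\alpha\,\mathbb E|u+W|^{\alpha-1}$, which is square integrable in $u$. Also $|f_v|\le\varrho<1$ and $f_v(\sqrt vu)\to0$. Dominated convergence gives $\kappa$. Approximating the limit by step functions gives (Q).

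**(d)** Fix $y$, and put $\ell=F'/F$, $k=F''/F'$ and $g=k-\ell$. Then $\ell'=\ell g$. The function $|F'|$ is the Gaussian convolution of a finite positive measure, so $k'\ge-1/v$.

Let $\omega$ be the law of $V$ weighted by $F\ell^2$. Its density has logarithmic derivative $2k-\ell-x/(1-v)$. Integrating $g'=k'-\ell g$ by parts gives
$$2\int g^2d\omega=-\int k'\,d\omega+\int\frac{xg}{1-v}\,d\omega .$$
Boundary terms vanish because $k$ and $\ell$ grow at most linearly for fixed $v$.

Now sum over $y$. The total mass of $\omega$ is $J$, and $\int g^2d\omega=-J'$ by (4.1). Splitting at $|x|=v^{-1/4}$ and using $F\ell^2\le1/v$ gives $\int x^2d\omega=o(J/v)$. Cauchy–Schwarz then yields $-J'\le(\frac12+o(1))J/v$.

This proves (G) for all $\gamma<1/2$. It follows that $v_n\gtrsim(d/n)^{1/\gamma}$, so the claim about (Q) follows from (e).

**(e)** Fix $\delta>0$ and use the coupling in (4.3) with $v_2=(1+\delta)v$. Let
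$$S=\mathbb E[W\mid V,Y]/\sqrt v,\qquad a(V_2,Y)=\mathbb E[W_2\mid V_2,Y]/\sqrt{v_2}.$$
Then $\mathbb E[2aS-a^2]=J(v_2)$ and $\mathbb E|2aS-a^2|\le3J(v)$.

Define $\bar a$ by rounding $V$, inside $V_2$, to a grid of $M-2$ equal cells on $[-\log d,\log d]$. Set $\bar a=0$ for $|V|>\log d$. For fixed $G$, $\bar a$ belongs to $\mathcal A_M$. Rounding amounts to shifting $G$ by some $\Delta(V)$ with $|\Delta|\le d^{-c/3}$. Hence
$$J_M(v)\ge\mathbb E[2\bar aS-\bar a^2]=\mathbb E\big[(2aS-a^2)e^{\Delta G-\Delta^2/2};\,|V|\le\log d\big].$$
The exponential is $1+o(1)$ when $|G|\le\log d$. The event $\max(|G|,|V|)>\log d$ contributes $o(1)$ by Hölder's inequality, because $a$ and $S$ have $L^8$ norms $O(d)$. Thus $J_M(v)\ge J(v_2)-o(J(v))$. By (G), $J(v_2)\ge(1-o(1))J(v)/(1+\delta)$. Let $\delta\to0$. ∎

### 4.3 Proof of Theorems 3.3 and 3.4(a)

Put $\Gamma=\sqrt d/L^2$ and condition on the pilot. Replacing $(\beta,f)$ by $(-\beta,f(-\,\cdot))$ changes neither the data nor $J_M$. We may therefore assume $\langle b^0,\beta\rangle\ge0$.

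**Lemma 4.1.** Fix $\varepsilon>0$. Let $n^{-O(1)}\le v\to0$ and $\bar J=J_M((1+\varepsilon)v)$, and suppose $nv\bar J\ge d/2$. Let $b$ be a fixed unit vector with $c=\langle b,\beta\rangle\ge\sqrt{1-v}$, and let $\mathbf P$ project onto $\operatorname{span}(b,\beta)$. With probability $1-O(\Gamma^{-2}\log^4n)$, the moment step gives $\|a\|^2\ge(1-o(1))m\bar J$ and
$$\xi=\frac{\|a\|^2}{c}\beta+(\mathbf I-\mathbf P)\mathbf X^\top a+\zeta,\qquad\|\zeta\|\le\Gamma\|a\|+\frac{2\sqrt v}{L}\|a\|^2 .$$

*Proof.* Write $\beta=cb+\sigma w$, with $\sigma=\sqrt{1-c^2}$ and $w\perp b$ a unit vector. Take $w=0$ if $\sigma=0$. For a fixed $\tau$, set $v'=c^2\tau^2+\sigma^2$ and
$$W=\frac{c\tau r+\sigma\mathbf Xw}{\sqrt{v'}},\qquad W^\perp=\frac{\sigma r-c\tau\mathbf Xw}{\sqrt{v'}} .$$
Then $\mathbf X\beta=\sqrt{1-v'}\,u+\sqrt{v'}\,W$, as in Definition 3.1. The vector $W^\perp$ is either zero, or standard Gaussian and independent of $(u,y)$.

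Given $(u,y)$, the fits range over at most $(m+1)^M$ subspaces, each of dimension at most $2M$. Let $\Pi$ range over their projections, so that $\|\hat r\|=\max_\Pi\|\Pi r\|$. We claim that
$$\max_\Pi\|\Pi W^\perp\|\le\Gamma,\qquad\max_\Pi\|\Pi W\|\ge\sqrt{mK}-\Gamma,\qquad K=v'J_M(v').\tag{4.7}$$
The first bound fails with probability $e^{-\Omega(\Gamma^2)}$, by a union bound and $M\log n=o(\Gamma^2)$.

For the second, we may assume $mK>\Gamma^2$. Choose a partition for which $\psi_k=\mathbb E[W_k\mid\text{cell of }u_k,\,y_k]$ has second moment at least $K-1/m$. Its projection satisfies $\|\Pi W\|^2\ge\sum_k\psi_k(2W_k-\psi_k)$. This sum has mean at least $mK-1$. Truncating the sub-Gaussian factor $2W_k-\psi_k$ at $\log n$ shows that its variance is $O(mK\log^2n)$. By Chebyshev's inequality, it exceeds $mK-\Gamma\sqrt{mK}$ except with probability $O(\Gamma^{-2}\log^2n)$. Thus (4.7) holds for all $\tau$ with the stated probability.

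Since $r=(c\tau W+\sigma W^\perp)/\sqrt{v'}$, (4.7) gives
$$\|\hat r\|\ge c\tau\sqrt{m\bar J}-2\Gamma\qquad\text{whenever }\tau^2\le\varepsilon v.$$
At a grid point with $\tau^2\in[\varepsilon v/4,\varepsilon v]$, the right side is $\gtrsim\sqrt{d/B}\gg\sqrt d/L$. So the selected $\tau$ satisfies $\tau^2\le\varepsilon v$ and $\tau\|a\|\ge L\Gamma$. The last display now gives $(1+2/L)\|a\|\ge c\sqrt{m\bar J}$.

Finally, $\langle a,r\rangle=\tau\|a\|^2$, so
$$\langle a,\mathbf Xw\rangle=\frac\sigma c\|a\|^2-\frac{\sqrt{v'}}{c\tau}\langle a,W^\perp\rangle .$$
The last term has modulus at most $(1+\frac{\sigma}{c\tau})\Gamma\|a\|\le\Gamma\|a\|+\frac{\sigma}{cL}\|a\|^2$. Substitute this into the definition of $\xi$, using $b+\sigma w/c=\beta/c$. ∎

The noise terms from different folds are dependent. The next lemma shows that their variances nevertheless add.

**Lemma 4.2.** There is a $p\times N$ matrix $\mathbf G$ with independent $N(0,1)$ entries such that, w.h.p., every update in Algorithm 1 satisfies
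$$\Big\|\sum_{i\in S}(\mathbf I-\mathbf P_i)\mathbf X_i^\top a_i-\nu_S\mathbf G\theta_S\Big\|\le2\Gamma\sqrt B\,\nu_S$$
for some random unit vector $\theta_S$. Here $\mathbf P_i$ projects onto $\operatorname{span}(b_{S\setminus\{i\}},\beta)$.

*Proof.* Number the moment steps $j=1,\dots,N$ in a fixed order of execution. Suppose step $j$ uses fold $i$ and returns weights $a^{(j)}$. Let $\mathbf R_j$ project onto the span of $\beta$ and all inputs used with fold $i$ up to and including step $j$.

Apply Gram–Schmidt to the successive weight vectors of fold $i$, and let $q_j$ be the new unit vector at step $j$. In degenerate cases, complete the orthonormal system by a fixed rule. With fresh standard Gaussian vectors $G_j'$, define
$$G_j=(\mathbf I-\mathbf R_j)\mathbf X_i^\top q_j+\mathbf R_jG'_j .$$

First reveal all $\mathbf X_i\beta$, all labels and all artificial noise. After that, step $j$ accesses the design only through the product of $\mathbf X_i$ with its input, followed by $\mathbf X_i^\top q_j$. Given adaptively chosen linear observations of a standard Gaussian array, its component orthogonal to those observations remains standard Gaussian. Hence $G_j\sim N(0,\mathbf I_p)$ given the past. The $G_j$ are therefore independent, and we take them as the columns of $\mathbf G$.

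Let $l$ range over the steps $l\le j$ of fold $i$. Put $A_j=\sum_l\langle a^{(j)},q_l\rangle G_l$, and let $\mathbf P$ project onto the span of $\beta$ and the input of step $j$. The ranges of the $\mathbf R_l$ increase, so
$$(\mathbf I-\mathbf P)\mathbf X_i^\top a^{(j)}=A_j-\mathbf R_jA_j+(\mathbf R_j-\mathbf P)\mathbf X_i^\top a^{(j)}.\tag{4.8}$$

Now condition instead on all folds other than $i$. This fixes every input of fold $i$, and hence every $\mathbf R_l$. The vector $q_l$ depends only on $\mathbf X_i\mathbf R_l$, the labels and the artificial noise. So $G_l$ is still standard Gaussian, and $\mathbb E\sum_l\|\mathbf R_jG_l\|^2\le N(N+1)$. Likewise $a^{(j)}$ is independent of $\mathbf X_i(\mathbf R_j-\mathbf P)$, and $\mathbf R_j-\mathbf P$ has rank at most $N$.

By Markov's inequality, the last two terms of (4.8) each have norm at most $\Gamma\|a^{(j)}\|$, simultaneously for all $j$, except with probability $O(N^3/\Gamma^2)=o(1)$.

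Sum over the steps of one update. Different folds use disjoint columns of $\mathbf G$, so the combined coefficient vector has norm $\nu_S$. Also $\sum_i\|a_i\|\le\sqrt B\,\nu_S$. ∎

**Lemma 4.3.** Fix $\varepsilon>0$. Let $v^{(0)},\dots,v^{(T)}$ be deterministic, with $v^{(0)}\to0$, $v^{(T)}\ge n^{-O(1)}$ and
$$v^{(t-1)}/L\le v^{(t)}\le v^{(t-1)},\qquad nv^{(t)}J_M\big((1+\varepsilon)v^{(t-1)}\big)\ge(1+\varepsilon)d .$$
If $\operatorname{err}(b^0)^2\le v^{(0)}$ w.h.p., then $\operatorname{err}(\hat\beta)^2\le v^{(T)}$ w.h.p.

*Proof.* We use the subdifferential bound for denoising (Oymak and Hassibi, 2016). Let $\mathcal C=\lambda\,\partial\|\beta\|_1$. For $g\sim N(0,\mathbf I_p)$, $\mathbb E\operatorname{dist}^2(g,\mathcal C)$ equals $d$ in low dimension. In high dimension it is at most $s(1+\lambda^2)+pe^{-\lambda^2/2}=(1+o(1))d$.

Write $\operatorname{dist}(g,\mathcal C)=\sup_{\|z\|\le1}\{\langle z,g\rangle-\sup_{z'\in\mathcal C}\langle z,z'\rangle\}$. The Sudakov–Fernique inequality compares $\langle z,\mathbf G\theta\rangle$ with $\langle z,g\rangle+\langle\theta,g'\rangle$, where $g'\sim N(0,\mathbf I_N)$. Together with Gaussian concentration, it gives w.h.p.
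$$\sup_{\|\theta\|=1}\operatorname{dist}(\mathbf G\theta,\mathcal C)\le(1+o(1))\sqrt d+\sqrt N=(1+o(1))\sqrt d .$$

We show by induction that $\langle b_S,\beta\rangle\ge\sqrt{1-v^{(t)}}$ for all $S$ at level $t$. Each input is independent of its fold, so Lemma 4.1 applies conditionally. Its failure probabilities sum to $o(1)$ over all $N$ steps. With Lemma 4.2, we obtain $\nu_S^2\ge(1-o(1))(1+\varepsilon)d/v^{(t)}$ and
$$\xi_S=A_S\beta+\nu_S\mathbf G\theta_S+\zeta_S,\qquad A_S\ge\nu_S^2,\qquad\|\zeta_S\|\le3\Gamma\sqrt B\,\nu_S+\frac{2\sqrt{v^{(t-1)}}}{L}\nu_S^2 .$$
Soft thresholding at $\lambda\nu_S$ is $1$-Lipschitz and maps all of $A_S\beta+\nu_S\mathcal C$ to $A_S\beta$. The thresholded vector, divided by $A_S$, is therefore within
$$(1+o(1))\frac{\sqrt d}{\nu_S}+\frac{2\sqrt{v^{(t-1)}}}{L}\le\Big(\frac{1+o(1)}{\sqrt{1+\varepsilon}}+\frac2{\sqrt L}\Big)\sqrt{v^{(t)}}\le\sqrt{v^{(t)}}$$
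of $\beta$. This completes the induction. ∎

To finish, choose $v^{(0)}\to0$ slowly enough to bound the squared pilot error w.h.p. and to exceed the targets below.

For conclusion (a) of Theorem 3.3, choose $\varepsilon$ with $(1+\varepsilon)J_0<J(0+)$, and set $v^{(t)}=\max\{v^{(0)}L^{-t},\,d/(nJ_0)\}$. Lemma 4.3 applies by (4.4), and $L^{-T}=o(1/n)$.

For conclusion (b), set
$$v^{(t)}=(1+\varepsilon)^{3/\gamma}e^{z_t}v_n,\qquad z_t=\max\{(1-\gamma)z_{t-1},\;z_{t-1}-\log L\},$$
where $0\le z_0=O(\log d)$ is determined by $v^{(0)}$. By (G) and (Q),
$$nv^{(t)}J_M\big((1+\varepsilon)v^{(t-1)}\big)\ge(1-o(1))(1+\varepsilon)^2d,$$
so Lemma 4.3 applies. The second branch of the maximum is used at most $z_0/\log L=o(T)$ times. Hence $z_T\le(1-\gamma)^{T/2}z_0\to0$. Since $\varepsilon$ is arbitrary, the claim follows in both regimes. ∎

### 4.4 Proof of Theorem 3.5

We first bound the information in one label when the posterior is spread over many directions.

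**Lemma 4.4.** Assume (G), and let $v\to0$. Let $b,b'$ be unit vectors that are i.i.d. given a $\sigma$-field $\mathcal G$, with $\|b-b'\|^2/(2v)\to1$ in probability. If $(X,Y)$ is a new observation with parameter $b$, then
$$\mathsf I(Y;b\mid X,\mathcal G)\ge(1-o(1))I(v).$$

*Proof.* **Reduction to a regular simplex.** Fix $k$. For $z\in\mathbb R^k$, let $\bar P=k^{-1}\sum_jP_{z_j}$ and
$$D(z)=k^{-1}\sum_j\mathrm{KL}(P_{z_j}\|\bar P)\in[0,\log2].$$
Draw $k$ conditionally independent copies of $b$, with Gram matrix $\Sigma$. By concavity of entropy, the information is at least $\mathbb ED(z)$ for $z\sim N(0,\Sigma)$.

Let $\Sigma_v=(1-v)\mathbf 1\mathbf 1^\top+v\mathbf I$, and let $I_k(v)$ be the mean of $D$ under $N(0,\Sigma_v)$. By hypothesis, $\Sigma=\Sigma_v+o_P(v)$. Fix $\eta\in(0,1)$ and put $v'=(1-\eta)v$. With probability tending to one,
$$(1-v)\Sigma_{v'}\preceq\Sigma\preceq(1-\eta)^{-2}\Sigma_{v'} .$$
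On $\{z^\top\Sigma_{v'}^{-1}z\le v^{-1/2}\}$, the density of $N(0,\Sigma)$ is then at least $(1-o(1))(1-\eta)^k$ times that of $N(0,\Sigma_{v'})$. The complement has $N(0,\Sigma_{v'})$-probability $o(v)$. The information is therefore at least
$$(1-o(1))(1-\eta)^kI_k(v')-o(v).$$
We have $I(v')\ge(1-\eta)I(v)\gtrsim v$, and $\eta$ may be chosen after $k$. It remains to prove that $\lim_{k\to\infty}\liminf_{v\to0}I_k(v)/I(v)=1$.

**Truncation.** Let $q=P_Z(Y)/F_v(Y|V)$ and $\chi(q)=q\log q-q+1$. Let $\mathbb E_0$ denote expectation when $W$ is made independent of $(V,Y)$. Then $I(v)=\mathbb E_0\chi(q)$. Writing $z_j=V+\sqrt vW_j$, symmetry and Jensen's inequality give
$$I(v)-I_k(v)=\mathbb E\,\mathrm{KL}(\bar P\|F_v)\le\mathbb E_0\Big[q\log\Big(1+\frac{q-1}k\Big)-\frac{q-1}k\Big].$$
Take $A\ge e^2$ and $\mathcal E=\{q>A\}$. Off $\mathcal E$, the integrand is at most $(q-1)^2/k\le2A\chi(q)/k$. For $q\ge e^2$, it is at most $q\log q\le2\chi(q)$. Hence
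$$I(v)-I_k(v)\le\frac{2A}kI(v)+\mathbb E[\log q;\mathcal E],\qquad\mathbb P(\mathcal E)\le\frac{2I(v)}{\log A}.\tag{4.9}$$

**The tail term.** On $\mathcal E$ we have $P_Z\le4(\sqrt{P_Z}-\sqrt{F_v})^2$. So (4.5) gives $\mathbb E[W^4;\mathcal E]\le4\mathbb E[W^4h^2(Z,Z')]$.

On $\{|V|\le v^{-1/2}\}$, the density of $(V,Z-V,Z'-V)$, multiplied by $W^4$, is at most a constant times the corresponding density at level $2v$. The complement contributes $o(v)$. Thus
$$\mathbb E[W^4;\mathcal E]\le CI(2v)+o(v)\le C'I(v).$$

Fix $\delta\in(0,1)$. Split $W=\sqrt{1-\delta}\,G_1+\sqrt\delta\,G_2$ into independent standard normals, and put $V_1=V+\sqrt{(1-\delta)v}\,G_1$. Then $q=q_1q_2$, where
$$q_1=\frac{F_{\delta v}(Y|V_1)}{F_v(Y|V)},\qquad q_2=\frac{P_Z(Y)}{F_{\delta v}(Y|V_1)} .$$
Comparing the two Gaussian kernels gives $q_1\le\delta^{-1/2}e^{G_1^2/2}$. Moreover, $\mathbb E[G_1^2\mid V,W,Y]\le1+W^2$ and $\mathbb E[\log q_2;\,q_2>e^2]\le2I(\delta v)$. Therefore
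$$\mathbb E[\log q;\mathcal E]\le2I(\delta v)+\Big(3+\log\frac1\delta\Big)\mathbb P(\mathcal E)+\sqrt{C'I(v)\,\mathbb P(\mathcal E)} .$$
Insert this in (4.9) and use (4.2). Choose $\delta$ small, then $A$ large, then $k$ large. ∎

We now prove the theorem. It suffices to prove its conclusion under a prior, along a further subsequence of any given subsequence.

**Step 1: the prior and a side channel.** Let $\beta=(\sqrt{1-\rho},\sqrt\rho\,w)$, where $w\in\mathbb S^{p-2}$.

- In low dimension, $w$ is uniform and $\rho=Rv_n$ for a large constant $R$.
- In high dimension, $\rho=(1-\varepsilon/2)\bar v_n$. Form $s-1$ disjoint blocks of $Q=\lfloor(p-1)/(s-1)\rfloor$ coordinates. In each block, independently, place the value $(s-1)^{-1/2}$ at a uniform position.

Both priors are invariant under a group of orthogonal maps that acts transitively on their support.

Let $\mathcal G_{k,r}$ be generated by $k$ samples and the process $(r'w+\mathsf B_{r'})_{r'\le r}$, where $\mathsf B$ is an independent Brownian motion. Let $\hat w$ and $\mathbf C$ be the posterior mean and covariance of $w$. Put
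$$\mathsf M(k,r)=\mathsf I(w;\mathcal G_{k,r}),\qquad x(k,r)=\mathbb E\|w-\hat w\|^2\in[0,1].$$
The I-MMSE identity (Guo, Shamai and Verdú, 2005) states that $\partial_r\mathsf M=x(k,r)/2$. Thus $\mathsf M$ is concave in $r$. Its increments in $k$ equal $\mathsf H(Y\mid X,\mathcal G_{k,r})-\mathsf H(Y\mid Z)$ for a new sample. They are nonincreasing in $k$. Conditioning only on the first coordinate of $X$ shows that they are at most $I(\rho)=O(d/n)$.

By compactness and (4.2), along a subsequence,
$$\mathsf M(\lfloor tn\rfloor,\ell d)/d\to\Theta(t,\ell),\qquad nI(\rho x)/d\to H(x),$$
locally uniformly on $[0,\infty)^2$ and uniformly on $[0,1]$. The function $\Theta$ is Lipschitz, nondecreasing and concave in each variable. The function $H$ is continuous, nondecreasing and concave, with $H(0)=0$.

The initial value is
$$\Theta(0,\ell)=\min_{0\le x\le1}\Big\{\Psi(x)+\frac{\ell x}2\Big\},\qquad\Psi(x)=\begin{cases}(x-1-\log x)/2&\text{in low dimension},\\(1-x)/2&\text{in high dimension}.\end{cases}\tag{4.10}$$
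Indeed, for the spherical prior, $\hat w$ is parallel to $rw+\mathsf B_r$, whose squared cosine with $w$ tends to $\ell/(1+\ell)$. Comparison with the best linear estimator gives $x(0,\ell d)\to1/(1+\ell)$. Hence $\Theta(0,\ell)=\frac12\log(1+\ell)$.

For the sparse prior, each block has energy $E=\ell d/(s-1)\sim2\ell\log Q$. Its information is at most $\min(E/2,\log Q)$. By Jensen's inequality over the wrong positions, it is at least $-\mathbb E\log(Q^{-1}+e^{-E/2+\sqrt EG})$, with $G\sim N(0,1)$. Hence $\Theta(0,\ell)=\frac12\min(\ell,1)$. Both values agree with (4.10).

**Step 2: concentration of information.** Let $\iota(k,r)$ be the logarithm of the posterior-to-prior density at the true $w$. Its mean is $\mathsf M(k,r)$. By invariance, its conditional law given $w$ does not depend on $w$.

Given $w$, the variable $\iota$ is $2$-Lipschitz in $\mathsf B_r$. The Gaussian Poincaré and Efron–Stein inequalities give
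$$\operatorname{Var}\iota\le4r+k\,\mathbb E\Delta^2,\qquad\Delta=\log\frac{P_{\langle x_k,\beta\rangle}(y_k)}{\mathbb P(y_k\mid x_k,\mathcal G_{k-1,r})} .$$
Here $\mathbb E\Delta\le I(\rho)$ and $\mathbb Ee^{-\Delta}\le1$. Also $\mathbb Ee^\Delta\le2$, because labels are binary. Applying (4.6) with $A=2\log n$ gives $\operatorname{Var}\iota=O(d\log n)=o(d^2)$ whenever $k=O(n)$ and $r=O(d)$.

**Step 3: an equation for $\Theta$.** Suppose $\Theta(t,\cdot)$ is differentiable at $\ell>0$. Put $x=2\partial_\ell\Theta(t,\ell)$, $k=\lfloor tn\rfloor$ and $r=\ell d$. We claim that, for the posterior given $\mathcal G_{k,r}$,
$$\|w-\hat w\|^2\to x\ \text{ in probability},\qquad\mathbb E\|\mathbf C\|_F^2\to0.\tag{4.11}$$

By concavity, $x(k,r)\to x$. Moreover, $\delta_h:=\limsup_n[x(k,r)-x(k,r+hd)]$ tends to zero as $h\downarrow0$.

The best linear update from one more unit of the side channel reduces the error by $\operatorname{tr}\mathbf C^2(\mathbf I+\mathbf C)^{-1}$. Since $\mathbf C\preceq\mathbf I$, this gives $\mathbb E\|\mathbf C\|_F^2\le2[x(k,r)-x(k,r+1)]\to0$.

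By Itô's formula, $\mathrm d\iota=\frac12\|w-\hat w\|^2\mathrm dr+\langle w-\hat w,\mathrm d\mathsf B_r\rangle$. Since $\hat w$ is a martingale, the quantity
$$\frac2{hd}\big[\iota(k,r+hd)-\iota(k,r)\big]$$
is within $4\sqrt{\delta_h}+o(1)$ of $\|w-\hat w\|^2$ in $L^1$. By Step 2, it converges in probability to $2[\Theta(t,\ell+h)-\Theta(t,\ell)]/h$. Letting $h\downarrow0$ proves (4.11).

Next we show that, at the same point,
$$\Theta(t',\ell)\le\Theta(t,\ell)+(t'-t)H(x)\qquad\text{for all }t'\ge0.\tag{4.12}$$

First let $t'<t$. The case $x=0$ is trivial. Otherwise, (4.11) shows that two posterior draws of $\beta$ have squared distance $(2+o_P(1))\rho x$. By Lemma 4.4, the increment of $\mathsf M$ at $k$ is at least $(1-o(1))I(\rho x)$. Earlier increments are no smaller, which gives (4.12).

Now let $t'>t$. Let $\hat b$ be the normalized posterior mean of $\beta$, so that $\langle\hat b,\beta\rangle>0$. Put $\eta=\rho/n$. For a new sample, define $U=\sqrt{1-\eta}\langle\hat b,X\rangle+\sqrt\eta\,G$ with a fresh standard normal $G$. Given
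$$\vartheta=1-(1-\eta)\langle\hat b,\beta\rangle^2\in[\eta,5\rho],$$
the pair $(U,Z)$ is standard bivariate normal with correlation $\sqrt{1-\vartheta}$. Also $\mathbb E\vartheta\le\eta+\rho\,x(k,r)$.

Round $\vartheta$ down to a power $\bar\vartheta$ of $1+n^{-2}$. Then $\mathsf H(\bar\vartheta)=O(\log n)$. Rounding changes the law of $(U,Y)$ by $O(n^{-2})$ in total variation. It therefore changes the conditional entropy of the binary label by $O(n^{-2}\log n)$. Revealing $\bar\vartheta$ once for a block of $j=O(n)$ new samples gives
$$\begin{aligned}\mathsf M(k+j,r)-\mathsf M(k,r)&\le\mathsf H(\bar\vartheta)+j\big[\mathsf H(Y\mid U,\bar\vartheta)-\mathsf H(Y\mid Z)\big]\\&\le j\,\mathbb EI(\vartheta)+O(\log n)\le j\,I(\rho\,x(k,r))+o(d).\end{aligned}$$
The last step uses concavity and $nI(\eta)=o(d)$, which follows from (4.2). This proves (4.12).

**Step 4: comparison.** Define
$$u(t,\ell)=\min_{0\le x\le1}\{\Psi(x)+tH(x)+\ell x/2\}.$$
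By (4.12), $\partial_t\Theta=H(2\partial_\ell\Theta)$ almost everywhere. Let $g\ge0$ be a supergradient of $H$ at $x_0\in(0,1)$. Then $\partial_t\Theta-2g\,\partial_\ell\Theta\le H(x_0)-gx_0$ almost everywhere. Integrating along almost every line of direction $(1,-2g)$ and using continuity gives
$$\Theta(1,0)\le\Theta(0,2g)+H(x_0)-gx_0\le\Psi(x_0)+H(x_0).$$
Thus $\Theta(1,0)\le u(1,0)$.

Conversely, we show that $\Theta\ge u$ for $t\le1$. The Lipschitz function $u$ also solves $\partial_tu=H(2\partial_\ell u)$ almost everywhere. Let $u^\eta$ be its average against a smooth kernel over shifts in $[0,\eta]^2$. By Jensen's inequality, $\partial_tu^\eta\le H(2\partial_\ell u^\eta)$.

For small $\delta>0$ and $\delta'>H(2\delta)$, minimize
$$\Theta-u^\eta+\delta't+\delta(\ell+1/\ell)$$
over $[0,1]\times(0,\infty)$. The minimum exists because $\Theta-u^\eta$ is bounded.

Suppose it is attained with $t>0$. The concave function $\Theta(t,\cdot)$ is touched from below there by a smooth function, so it is differentiable there. With $x=2\partial_\ell\Theta$, stationarity in $\ell$ gives $2\partial_\ell u^\eta\le x+2\delta$. Minimality in $t$ and (4.12) then give
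$$H(x)+\delta'\le\partial_tu^\eta\le H(2\partial_\ell u^\eta)\le H(x)+H(2\delta),$$
a contradiction. So the minimum is at $t=0$, where it is at least $-O(\eta)$. Letting $\eta,\delta,\delta'\to0$ proves $\Theta\ge u$.

Together, the two comparisons give
$$2\partial_\ell^+\Theta(1,0)\ge2\partial_\ell^+u(1,0)=x_*,$$
where $x_*$ is the smallest minimizer of $\Psi+H$.

**Step 5: the estimation error.** Choose a small $\ell>0$ at which $\Theta(1,\cdot)$ is differentiable. Its value $x=2\partial_\ell\Theta(1,\ell)$ can be made larger than any given number below $x_*$.

Give the estimator all of $\mathcal G_{n,\ell d}$. Let $\bar\beta$ be the posterior mean, and let $\Pi$ project onto $\operatorname{span}(\tilde\beta,\bar\beta)$. Then
$$\operatorname{err}(\tilde\beta)^2\ge\|\beta-\bar\beta\|^2-\|\Pi(\beta-\bar\beta)\|^2=\rho\,(x+o_P(1)).$$
This follows from (4.11), because the subtracted term has mean at most $2\rho\,\mathbb E\|\mathbf C\|_{\rm op}$. It remains to bound $x_*$.

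In low dimension, (G) and (3.1) give $2xH'(x)\le(Rx)^\gamma$ for almost every $x\le1/R$. On this range,
$$2x(\Psi+H)'(x)\le R^{-1}-1+(Rx)^\gamma .$$
Hence $\rho x_*\ge(1-1/R)^{1/\gamma}v_n$. Take $R$ large.

In high dimension, (4.2) gives $H(1)\le\frac12(1-\varepsilon/2)^\gamma<\frac12$. The concave function $\Psi+H$ equals $\frac12$ at $0$ and $H(1)$ at $1$. Hence $x_*=1$ and $\rho x_*=(1-\varepsilon/2)\bar v_n$. ∎

### 4.5 Proof of Theorem 3.4(b)

Fix a small $\delta>0$, and put $\Lambda=\log(p/s)$. Running Algorithm 1 on $\delta n$ samples gives a vector $\tilde b$. By Theorem 3.4(a) and (G), w.h.p.
$$\beta\in\mathcal U=\{b\in\mathbb S^{p-1}:\sin^2\angle(b,\tilde b)\le C\bar v_n\}$$
for a constant $C$, which we take large enough that $C\bar v_n\ge v_n$. Condition on such a $\tilde b$.

**A predictor.** We use the progressive mixture construction (see Yang and Barron, 1999). The $s$-sparse points of $\mathcal U$ have a net $\mathcal N$ of radius $\sqrt{\bar v_n}\,\Lambda^{-1/\gamma}$ with
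$$\log|\mathcal N|\le s\Lambda+O(s\log\Lambda)=(1+o(1))d/2 .$$
Put $\eta=(s/n)^2$ and $\tilde P_b(y|x)=(1-\eta)P_{\langle x,b\rangle}(y)+\eta/2$. Since $n\le p$, we have $\log(2/\eta)=O(\Lambda)$. For a predictor $Q$, write
$$K(b,Q)=\mathbb E_X\mathrm{KL}\big(P_{\langle X,b\rangle}\,\|\,Q(\cdot|X)\big).$$

Let $b_0\in\mathcal N$ be nearest to $\beta$. The standard inequality $\mathrm{KL}(P\|Q)\le(2+\log\|P/Q\|_\infty)\,h^2(P,Q)$, together with (4.5) and (4.2), gives
$$nK(\beta,\tilde P_{b_0})\lesssim\Lambda\big(nI(\bar v_n\Lambda^{-2/\gamma})+n\eta\big)=o(d).$$

Take $n'=\lfloor(1-2\delta)n\rfloor$ fresh samples. Let $Q_k$ be the Bayes predictor of the $k$th label under the uniform prior on $\{\tilde P_b:b\in\mathcal N\}$. Telescoping gives
$$\sum_k\log\frac{P_{\langle x_k,\beta\rangle}(y_k)}{Q_k(y_k|x_k)}\le\log|\mathcal N|+\sum_k\log\frac{P_{\langle x_k,\beta\rangle}(y_k)}{\tilde P_{b_0}(y_k|x_k)} .$$
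Both sums have mean $O(d)$, and their terms are at most $\log(2/\eta)=O(\log n)$. By (4.6), each sum differs from the sum of its conditional means by a martingale of variance $O(d\log n)=o(d^2)$. By convexity, the average $\bar Q$ of the $Q_k$ therefore satisfies, w.h.p.,
$$\beta\in\mathcal K=\{b\in\mathcal U:K(b,\bar Q)\le(1+\delta)d/(2n')\}.$$

**A subspace of bounded dimension.** Start from $E=\{0\}$. While some $b\in\mathcal K$ has $\operatorname{dist}^2(b,E)>(1+\varepsilon/2)\bar v_n$, replace $E$ by $\operatorname{span}(E,b)$. We claim that this stops after $O(1)$ steps, uniformly in $\tilde b$ and $\bar Q$.

Suppose not. Then the number of selected points diverges along a subsequence. Keep those in the more populated of the two caps of $\mathcal U$. Their pairwise squared distances are all of order $\bar v_n$. By Ramsey's theorem, there are subsets of diverging size whose pairwise squared distances all equal $(2+o(1))v$, for some $v\to0$.

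The last point of such a subset has squared distance $(1+o(1))v$ from the centroid of the others. The selection rule therefore forces $v\ge(1+\varepsilon/2-o(1))\bar v_n$. Let $b$ be uniform on the subset. Lemma 4.4 and (4.2) give
$$(1-o(1))(1+\varepsilon/2)^\gamma\frac d{2n}\le\mathsf I(Y;b\mid X)\le\max_{b}K(b,\bar Q)\le(1+\delta)\frac d{2n'} .$$
This is impossible when $\delta$ is small enough in terms of $\varepsilon$ and $\gamma$, which proves the claim.

**The estimator.** Run one moment step with input $\tilde b$ on a fresh fold of size $\sim n/B$. Output the direction of $\Pi_E\xi$, where $\Pi_E$ projects onto $E$. As before, we may assume $c=\langle\tilde b,\beta\rangle>0$.

Lemma 4.1 applies with $v=C\bar v_n$ and its parameter $\varepsilon$ equal to $1/2$. It gives $\|a\|^2\gtrsim d/(B\bar v_n)$. Since $\dim E=O(1)$ and $a$ is independent of $\mathbf X(\mathbf I-\mathbf P)$, we have $\|\Pi_E(\mathbf I-\mathbf P)\mathbf X^\top a\|=O_P(\|a\|)$. Therefore
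$$\frac{c\,\Pi_E\xi}{\|a\|^2}=\Pi_E\beta+O_P\Big(\frac\Gamma{\|a\|}+\frac{\sqrt{\bar v_n}}L\Big)=\Pi_E\beta+o_P(\sqrt{\bar v_n}).$$
On the event $\beta\in\mathcal K$, we have $\|\beta-\Pi_E\beta\|^2\le(1+\varepsilon/2)\bar v_n$. The result follows. ∎
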